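# A Short Proof of the Oracle Property for Local Minimizers of the `sail` Objective in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The `sail` method of Bhatnagar et al. selects nonlinear interactions with an exposure variable by minimizing a nonconvex penalized likelihood. Its main theoretical guarantee is the oracle property: some $\sqrt n$-consistent local minimizer recovers the true support and has the limit law of the estimator that knows this support. The setting is a smooth i.i.d. likelihood with strong heredity, a fixed number of predictors, and suitable rates for the tuning parameters. We prove this result from one expansion of the score and one directional derivative. No preliminary consistency lemma is needed, because we minimize over a ball of radius $n^{-1/2}$ around the linearized oracle estimator. The proof requires only the active block of the Fisher information to be nonsingular. It therefore also covers models with an inactive main effect, which the original assumptions exclude.

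**Keywords:** Oracle property; Strong heredity; Adaptive group lasso; Penalized likelihood; Variable selection

## 1. Introduction

An exposure may change the way a few predictors, out of many, act on a response. Bhatnagar et al. (2023) proposed `sail` to find those predictors. They established its oracle property in the sense of Fan and Li (2001) through three arguments: one for existence and rate, one for sparsity, and one for the limit law. We show that the first can be omitted and that the other two follow from the same elementary inequality.

### 1.1. The model and the penalty

Let $X_E$ be the exposure, and let $\psi_j$ be a vector of basis functions of the $j$th predictor, for $j=1,\dots,p$ with $p\ge1$. Under strong heredity the linear predictor is

$$
\beta_EX_E+\sum_{j=1}^p\psi_j^\top\theta_j+\sum_{j=1}^pX_E\,\psi_j^\top\tau_j,\qquad \tau_j=\gamma_j\beta_E\theta_j .
$$

We arrange the parameters in blocks,

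$$
\Phi=(\phi_1,\dots,\phi_{2p+1})=(\beta_E,\theta_1,\dots,\theta_p,\gamma_1,\dots,\gamma_p).
$$

The number and sizes of the blocks are fixed. Observations $V_1,\dots,V_n$ with density $f(V,\Phi)$ give the objective

$$
Q_n(\Phi)=-L_n(\Phi)+n\sum_{m=1}^{2p+1}\lambda_m\|\phi_m\|,\qquad L_n(\Phi)=\sum_{i=1}^n\log f(V_i,\Phi).
$$

The norm is Euclidean. The tuning parameters $\lambda_m\ge0$ depend on $n$ and may depend on the data. Our proof of the oracle property uses one feature of the parametrization, which the original proof also uses:

**(H)** If $\beta_E=0$ or $\theta_j=0$, then changing $\gamma_j$ does not change $f$.

### 1.2. Related work

There are three standard routes to results of this kind.

The first is due to Fan and Li (2001), and is followed by Choi, Li and Zhu (2010) and by Bhatnagar et al. (2023). It expands the objective uniformly on a sphere around the true parameter to obtain a $\sqrt n$-consistent local minimizer. It then expands the inactive score equations for sparsity. Finally it expands the active score equations and the gradient of the penalty for normality.

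The second is used by Zou (2006), following Knight and Fu (2000). It passes to an extended-real-valued limit of the rescaled objective and applies a theorem on minimizers of convex processes. Sparsity is then obtained separately from the optimality conditions. The convexity required for this route fails for $Q_n$.

The third solves the problem on the true support, bounds the error of that solution, and verifies that it remains optimal in the full space (Wainwright, 2009; Fan and Lv, 2011; Loh and Wainwright, 2017). The idea of requiring nonsingularity only on the active block is familiar from such constructions.

The work closest to ours is that of Hjort and Pollard (1993). For convex criteria, they obtain consistency and normality together by working on a ball around the minimizer of an approximating quadratic. We borrow this choice of centre. They compare function values uniformly over the ball, which does not by itself yield exact zeros. We instead move one block of the minimizer toward the centre and record the usual first-order condition along a feasible direction. This works on the boundary of the ball and without convexity, and it gives both sparsity and normality. The comparison of an inactive score with its penalty is the idea of Fan and Li. The use of (H) to remove interactions follows Choi et al. and Bhatnagar et al.

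Section 2 states the results and Section 3 discusses them. The complete proof of the oracle property is in Sections A.1–A.4.

## 2. Theory

Let $\Phi^*$ be the true parameter. Table 1 divides the blocks into three classes.

| Class | Blocks | Tuning condition |
|---|---|---|
| $\mathcal A$ (active) | $\phi_m^*\ne0$ | $\sqrt n\,a_n\to_p0$, where $a_n=\max_{m\in\mathcal A}\lambda_m$ |
| $\mathcal B$ | zero main effects, and $\gamma_j^*=0$ with $\beta_E^*\theta_j^*\ne0$ | $\sqrt n\,b_n\to_p\infty$, where $b_n=\min_{m\in\mathcal B}\lambda_m$ |
| $\mathcal D$ | $\gamma_j^*=0$ with $\beta_E^*\theta_j^*=0$ | $\lambda_m>0$ |

**Table 1.** Classes of blocks. The conditions in the last column are jointly called (T). An empty maximum is $0$ and an empty minimum is $\infty$.

Let $I$ be the Fisher information at $\Phi^*$. Its active block $J=I_{\mathcal{AA}}$ is the information of the oracle model, written $\mathbf I(\Phi^*_{\mathcal A})$ by Bhatnagar et al. Their regularity conditions (C1)–(C3) are recalled in Section A.1. Condition (C2) asks that $I$ be positive definite, while our weaker condition (C2′) asks this only of $J$.

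We begin with a deterministic inequality.

**Lemma 1 (Moving one block).** *Let $L_n$ be differentiable on an open set $\omega$, and let $T$ satisfy $T_{\mathcal A^c}=0$. Suppose that $\widehat\Phi\in\omega$ is a local minimizer of $Q_n$, or minimizes $Q_n$ over a closed ball in $\omega$ centred at $T$. Put $h=\sqrt n(\widehat\Phi-T)$ and $G=n^{-1/2}\nabla L_n(\widehat\Phi)$. Then*

$$
G_m^\top h_m\ \ge\
\begin{cases}
\ \ \,\sqrt n\,\lambda_m\|h_m\|, & m\notin\mathcal A,\\
-\sqrt n\,\lambda_m\|h_m\|, & m\in\mathcal A.
\end{cases}
\tag{1}
$$

We take the centre to be the linearized oracle estimator $T_n$. With $Z_n=n^{-1/2}\nabla L_n(\Phi^*)$, it is defined by

$$
T_{n,\mathcal A}=\Phi^*_{\mathcal A}+n^{-1/2}J^{-1}Z_{n,\mathcal A},\qquad T_{n,\mathcal A^c}=0. \tag{2}
$$

In the next two theorems, $\widehat\Phi_n$ denotes either

- **(a)** any minimizer of $Q_n$ over the ball $K_n=\{\Phi:\|\Phi-T_n\|\le n^{-1/2}\}$, or
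- **(b)** any $\sqrt n$-consistent sequence of local minimizers of $Q_n$.

The central limit theorem gives $Z_n=O_p(1)$. Hence, in both cases and with no further argument,

$$
\|\widehat\Phi_n-\Phi^*\|=O_p(n^{-1/2}). \tag{3}
$$

**Theorem 1 (Model selection consistency).** *Under (H), (T), (C1), (C2′) and (C3),*

$$
P\big(\{m:\widehat\phi_m\ne0\}=\mathcal A\big)\to1 .
$$

**Theorem 2 (Asymptotic normality and existence).** *Under the same conditions, $\sqrt n(\widehat\Phi_n-T_n)\to_p0$, and*

$$
\sqrt n\,(\widehat\Phi_{n,\mathcal A}-\Phi^*_{\mathcal A})\ \to_d\ N(0,J^{-1}).
$$

*In case (a), $\widehat\Phi_n$ is an unconstrained local minimizer of $Q_n$ with probability tending to one. Thus a $\sqrt n$-consistent sequence of local minimizers exists, and every such sequence has the oracle property.*

The remaining two statements are not used to prove the theorems. The first recovers Lemma 1 of Bhatnagar et al., which makes no assumption on $b_n$.

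**Proposition 1 (Rate without a condition on $b_n$).** *Assume (C1)–(C3) and $\sqrt n\,a_n=O_p(1)$. Then a $\sqrt n$-consistent sequence of local minimizers exists. Moreover, every consistent sequence of local minimizers is $\sqrt n$-consistent.*

The second compares the two conditions on the information. Write

$$
W=(X_E,\psi_1,\dots,\psi_p,X_E\psi_1,\dots,X_E\psi_p),\qquad
\eta(\Phi)=(\beta_E,\theta_1,\dots,\theta_p,\tau_1,\dots,\tau_p),
$$

both stacked as column vectors.

**Proposition 2 (The information condition).**

1. *Under (H), condition (C2) forces $\beta_E^*\ne0$ and $\theta_j^*\ne0$ for every $j$. In particular, $\mathcal D$ is empty.*
2. *Let $V=(Y,W)$ with $Y=W^\top\eta(\Phi)+\varepsilon$, where $\varepsilon\sim N(0,1)$ is independent of $W$ and the law of $W$ does not depend on $\Phi$. Suppose that $S=E[WW^\top]$ is finite and positive definite, and that $\gamma_j^*=0$ whenever $\beta_E^*\theta_j^*=0$. Then (H), (C1), (C2′) and (C3) hold.*

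By part 1, the condition on $\mathcal D$ in Table 1 is void under the original assumptions. Theorems 1 and 2 therefore contain the two theorems of Bhatnagar et al. in full.

## 3. Discussion

The simplification comes from reversing the usual order. The rate is built into the ball, and existence is deduced last, from the estimate that gives normality. The objective is never expanded over a sphere, the penalty is never differentiated, and no restricted solution has to be extended to the full space. The only limit theorems needed are the law of large numbers, the central limit theorem and Slutsky's lemma.

By Proposition 2, the original condition (C2) excludes every model in which some main effect ought to be dropped. Condition (C2′) allows such models, including the Gaussian regression that underlies least-squares `sail`.

Under weak heredity, $\tau_j=\gamma_j(\beta_E\mathbf 1+\theta_j)$, so $\gamma_j$ drops out of $f$ when both parents vanish. The proofs of Theorems 1 and 2 carry over if $\mathcal D$ consists of the zero $\gamma_j^*$ with both parents zero, and $\mathcal B$ contains all other inactive blocks.

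Like the original proofs, ours concern local minimizers in fixed dimension. They do not show that a global minimizer, or the output of a particular algorithm, is consistent. Under (C2), Proposition 1 places any local minimizer known to be consistent in case (b).

## A. Proofs

### A.1. Regularity Conditions

**(C1)** The $V_i$ are i.i.d., and the support of $f(\cdot,\Phi)$ does not depend on $\Phi$. The score has mean zero and satisfies the information identity:

$$
E_\Phi[\nabla\log f]=0,\qquad I(\Phi):=E_\Phi[\nabla\log f\,(\nabla\log f)^\top]=-E_\Phi[\nabla^2\log f].
$$

**(C2)** The matrix $I=I(\Phi^*)$ is finite and positive definite.

**(C2′)** The matrix $I$ is finite, and $J=I_{\mathcal{AA}}$ is positive definite.

**(C3)** For almost every $V$, all third partial derivatives of $\log f(V,\cdot)$ exist on an open neighbourhood $\omega$ of $\Phi^*$. They are bounded there by a function of $V$ that is integrable under $\Phi^*$.

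We shrink $\omega$ to an open cube around $\Phi^*$. By (C3) and the mean value theorem in each coordinate, $\nabla^2\log f(V,\cdot)$ is Lipschitz on $\omega$, with an integrable constant $M(V)$.

The balls used below lie in $\omega$ with probability tending to one, and the continuous function $Q_n$ then attains its minimum on them. Estimators need only have their defining properties on events of probability tending to one. If a minimizer is not chosen measurably, the statements hold in outer probability. If $\mathcal A$ is empty, then $T_n=0$ and statements about $J$ are void.

The central limit theorem gives $Z_n\to_dN(0,I)$. For any sequence $\Phi_n\to_p\Phi^*$, the fundamental theorem of calculus gives

$$
n^{-1/2}\nabla L_n(\Phi_n)=Z_n-H_n\sqrt n(\Phi_n-\Phi^*),\qquad H_n\to_pI, \tag{4}
$$

where $H_n=-n^{-1}\int_0^1\nabla^2L_n(\Phi^*+t(\Phi_n-\Phi^*))\,dt$. The convergence of $H_n$ follows from the law of large numbers, because

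$$
\|H_n-I\|\le\|n^{-1}\nabla^2L_n(\Phi^*)+I\|+\|\Phi_n-\Phi^*\|\,\frac1n\sum_{i=1}^nM(V_i).
$$

### A.2. Lemma 1 proof

Replace $\widehat\phi_m$ by $(1-t)\widehat\phi_m+tT_m$ and leave the other blocks fixed. This does not increase the distance to $T$, so it cannot decrease $Q_n$ for small $t>0$.

The term $-L_n$ changes by $t\,G_m^\top h_m+o(t)$. By the triangle inequality, the penalty increases by at most $t\sqrt n\lambda_m\|h_m\|$. If $m\notin\mathcal A$, then $T_m=0$, and the penalty decreases by exactly that amount. Dividing by $t$ and letting $t\downarrow0$ gives (1). □

### A.3. Theorem 1 proof

Apply Lemma 1 with $T=T_n$. By (2), (3) and (4), both $h$ and $G$ are $O_p(1)$. For $m\notin\mathcal A$ we have $h_m=\sqrt n\,\widehat\phi_m$, so (1) and the Cauchy–Schwarz inequality give

$$
\widehat\phi_m\ne0\quad\Longrightarrow\quad\|G_m\|\ge\sqrt n\,\lambda_m. \tag{5}
$$

The event $E_n=\{\|G\|<\sqrt n\,b_n\}$ has probability tending to one. On $E_n$, (5) forces every block in $\mathcal B$ to vanish, and these include all inactive main effects. Each $m\in\mathcal D$ then has a parent estimated as zero, so $G_m=0$ by (H). Since $\lambda_m>0$, (5) forces $\widehat\phi_m=0$ as well.

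Thus $\widehat\Phi_{n,\mathcal A^c}=0$ on $E_n$. By (3), every active block is nonzero with probability tending to one. □

### A.4. Theorem 2 proof

By (3) and (4),

$$
G=Z_n-I\sqrt n(T_n-\Phi^*)-Ih+o_p(1).
$$

In the rows indexed by $\mathcal A$, the first two terms cancel by (2). Since $h_{\mathcal A^c}=0$ on $E_n$, we obtain $G_{\mathcal A}=-Jh_{\mathcal A}+o_p(1)$. Summing (1) over $m\in\mathcal A$ and using $h=O_p(1)$ gives

$$
h_{\mathcal A}^\top Jh_{\mathcal A}=-G_{\mathcal A}^\top h_{\mathcal A}+o_p(1)\le|\mathcal A|\sqrt n\,a_n\|h\|+o_p(1)=o_p(1).
$$

As $J$ is positive definite, $h\to_p0$. Hence

$$
\sqrt n(\widehat\Phi_{n,\mathcal A}-\Phi^*_{\mathcal A})=J^{-1}Z_{n,\mathcal A}+h_{\mathcal A}\ \to_d\ N(0,J^{-1}).
$$

Finally, $P(\|h\|<1)\to1$. In case (a), this says that $\widehat\Phi_n$ lies in the interior of $K_n$, and so is a local minimizer of $Q_n$, with probability tending to one. □

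### A.5. Proposition 1 proof

Let $\widehat\Phi_n$ be a consistent local minimizer, or a minimizer over the closed ball of radius $n^{-1/4}$ around $\Phi^*$. Apply Lemma 1 with $T=\Phi^*$, so that $G=Z_n-H_nh$ by (4). Summing (1) over all blocks gives

$$
h^\top H_nh\le\big(\|Z_n\|+|\mathcal A|\sqrt n\,a_n\big)\|h\|.
$$

By (C2), there is a constant $c>0$ such that the left side is at least $c\|h\|^2$ with probability tending to one. Hence $h=O_p(1)$. In particular $P(\|h\|<n^{1/4})\to1$, so the minimizer over the ball is interior with probability tending to one. □

### A.6. Proposition 2 proof

For part 1, suppose that $\beta_E^*=0$ or $\theta_j^*=0$. By (H), $\partial\log f(V,\Phi^*)/\partial\gamma_j=0$. The corresponding diagonal entry of $I$ is zero, which contradicts (C2).

For part 2, take densities with respect to the product of Lebesgue measure and the law of $W$. Up to a constant, $\log f=-\frac12(Y-W^\top\eta(\Phi))^2$, so (H) holds. This is a polynomial in $\Phi$ with integrable coefficients, so (C3) holds on any bounded $\omega$.

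Let $R$ be the Jacobian of $\eta$. Then

$$
\nabla\log f=\varepsilon R^\top W,\qquad \nabla^2\log f=-R^\top WW^\top R+\varepsilon\,\nabla^2(W^\top\eta).
$$

Thus (C1) holds with $I(\Phi)=R^\top SR$, which is finite.

Now let $u=(\dot\beta_E,\dot\theta_1,\dots,\dot\theta_p,\dot\gamma_1,\dots,\dot\gamma_p)$ be supported on $\mathcal A$, with $u^\top Iu=0$. Then $Ru=0$ at $\Phi^*$. The main-effect rows give $\dot\beta_E=0$ and $\dot\theta_j=0$ for all $j$. The interaction rows then give $\dot\gamma_j\beta_E^*\theta_j^*=0$. Every active $\gamma_j$ has $\beta_E^*\theta_j^*\ne0$, so $u=0$. This proves (C2′). □
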